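# Heterogeneous Differential Privacy beyond Stretching: Near-Optimal up to Degree Four, Hard at Degree Five under Noisy 3-XOR

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous differential privacy lets each item of a profile carry its own privacy weight. Alaggan, Gambs and Kermarrec achieved it with the Stretching Mechanism, and asked which functions this mechanism distorts and whether another can do better. We address both questions for real polynomials of $n$ bounded items, under pure privacy with $\varepsilon\le1$. We compare a mechanism's worst-case expected error with the least error possible for the same polynomial and weights. Optimally tuned stretching loses, in the worst case, a factor $\Theta(1)$ at degree one, $\Theta(n^{1/3})$ at degree two and $\Theta(\sqrt n)$ at every higher degree. We then give polynomial-time mechanisms that lose only $O(1)$ at degree two and $O(\log n)$ at degrees three and four, and that also hide the weights. Finally, assuming that noisy 3-XOR with $n^{1+\gamma}$ equations is hard for some $\gamma>0$, we show that the improvement ends there. In polynomial time the logarithm is necessary at degree three, and a loss of $n^{\Omega(1)}$ is unavoidable at degree five.

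## 1 Introduction

People do not regard all of their data as equally sensitive. Heterogeneous differential privacy (HDP) [1] accounts for this by attaching a privacy weight to every item. The Stretching Mechanism of [1] enforces the weights by shrinking each item, evaluating the function of interest, and adding Laplacian noise. Its authors left three problems open: to characterize the functions with low and high distortion, to find a mechanism with less distortion, and to tell the recipient how large the distortion is.

Two extremes are now well studied. For means, simple reweighting and thresholding have been analyzed in detail [6, 10]. For arbitrary functions, nearly optimal distortion can be reached in exponential time [9]. The application in [1], a scalar product between two profiles, lies between these extremes. So do other similarity scores $x^\top Ay$, and scores with interactions among several items. All are polynomials of low degree, in general with coefficients of both signs.

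In this paper we determine how far stretching can be improved on such functions. The *ratio* of a mechanism is the largest factor by which its error exceeds the optimum for the same function and weights. Our results, for pure privacy with $\varepsilon\le 1$, are as follows.

| Degree | Optimally tuned stretching | Best polynomial-time mechanism |
|---|---|---|
| 1 | $\Theta(1)$ | $\Theta(1)$ |
| 2 | $\Theta(n^{1/3})$ | $\Theta(1)$ |
| 3, 4 | $\Theta(\sqrt n)$ | $\Theta(\log n)$ † |
| 5 or more | $\Theta(\sqrt n)$ | $n^{\Theta(1)}$ † |

The lower bounds marked † assume the hardness of noisy 3-XOR. All other bounds are unconditional.

The threshold at degree five has an intuitive explanation. A semidefinite program can handle two of the factors in each monomial. We let one such program minimize while a second maximizes, which handles four factors. Five is the least degree at which a polynomial can step between two values with its first and second derivatives vanishing at both ends. Our lower bound hides such a step between two nearby profiles.

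Section 2 gives the background. Section 3 analyzes stretching and presents the new mechanisms, and Section 4 contains the computational lower bounds. Section 5 discusses earlier work and Section 6 the remaining limitations. The proofs are in the appendix.

## 2 Background

This section recalls the privacy model (Section 2.1) and two classical tools (Section 2.2).

### 2.1 Heterogeneous Differential Privacy

A *profile* is a vector $x\in D=[-1,1]^n$, whose coordinates are its *items*. Given $0<\varepsilon\le1$ and a *privacy vector* $v\in[0,1]^n$, the *budget* of item $i$ is $\varepsilon_i=\varepsilon v_i$. We write $\varepsilon(I)=\sum_{i\in I}\varepsilon_i$.

**Definition 1 (HDP [1]).** A mechanism $M$ is $(\varepsilon,v)$-differentially private if $\Pr[M(x)\in E]\le e^{\varepsilon_i}\Pr[M(x')\in E]$ for every event $E$, every item $i$, and all profiles $x,x'$ that differ only in item $i$.

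The *modular sensitivity* $S_i(f)$ is the largest change in $f$ that item $i$ alone can cause, and $S(f)=\max_iS_i(f)$. Adding Laplacian noise of scale $\sigma$ to a function $g$ gives HDP whenever $S_i(g)\le\sigma\varepsilon_i$ for all $i$ [1, 11].

The Stretching Mechanism applies this to $g(x)=f(w_1x_1,\dots,w_nx_n)$, with $w\in[0,1]^n$. The scale in [1] is $\sigma=S(f)/\varepsilon$. We allow both $w$ and $\sigma$ to be chosen optimally.

### 2.2 Preliminaries

**Definition 2 (Polar form).** The polar form of order $k$ of a polynomial $f$ of degree at most $k$ is
$$F(y^1,\dots,y^k)=\frac1{k!}\sum_{\emptyset\ne A\subseteq[k]}(-1)^{k-|A|}\,|A|^k\,f\Big(\frac1{|A|}\sum_{a\in A}y^a\Big).\tag{1}$$

This is the polarization of the homogeneous polynomial $t^kf(y/t)$, evaluated at the points $(1,y^a)$. Hence $F$ is affine in each argument and $F(x,\dots,x)=f(x)$.

We also use Grothendieck's inequality, whose real constant is less than $2$ (see [24]). For every real matrix $A$ and all Euclidean vectors $\zeta_i,\zeta'_j$,
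$$\Big|\sum_{i,j}A_{ij}\langle\zeta_i,\zeta'_j\rangle\Big|\le2\max\big\{s^\top At:\ |s_i|\le\|\zeta_i\|,\ |t_j|\le\|\zeta'_j\|\big\}.\tag{2}$$

## 3 Improving on the Stretching Mechanism

We first fix the benchmark (Section 3.1), then measure stretching against it (Section 3.2), and then construct better mechanisms (Section 3.3).

### 3.1 Definitions

The *error* of $M$ for $f:D\to\mathbb R$ is $\sup_x\mathbb E|M(x)-f(x)|$. Let $\mathrm{OPT}$ be the infimum of the error over all $(\varepsilon,v)$-differentially private mechanisms.

**Definition 3 (Ratio).** A mechanism has ratio $K(n)$ at degree $k$ if it is $(\varepsilon,v)$-differentially private with error at most $K(n)\cdot\mathrm{OPT}$, for all large $n$, all polynomials $f$ of degree at most $k$, and all $\varepsilon\le 1$ and $v$. It is *efficient* if it runs in polynomial time when given the coefficients, budgets and profile as rational numbers.

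**Definition 4 (Modulus).** A set $I$ of items is *light* if $\varepsilon(I)\le1$. The modulus $\omega=\omega(f)$ is the supremum of $|f(x)-f(y)|$ over profiles that agree outside a light set.

Single items are light, so $S(f)\le\omega$. The next lemma is standard in substance (compare [4, 9]).

**Lemma 1 (The modulus is the optimal error).** *Every set $H$ of items splits into at most $1+2\varepsilon(H)$ light sets. Moreover, $\omega/6\le\mathrm{OPT}\le3\omega$.*

*Proof.* Appendix A.1.

The results below also hold for multilinear polynomials on binary profiles. Their modulus is attained at vertices of $D$, and our lower bounds use only multilinear polynomials and vertices.

### 3.2 The Distortion of Stretching

Our lower bound covers a class wider than stretching.

**Definition 5 (Item-wise mechanism).** An item-wise mechanism outputs $f(\xi_1,\dots,\xi_n)+Z$, where $\xi_1,\dots,\xi_n\in[-1,1]$ and $Z$ are independent. The law of $\xi_i$ depends on the profile only through $x_i$, and the law of $Z$ does not depend on the profile. All these laws may depend arbitrarily on $f$ and the budgets.

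The class includes stretching towards any origin. It also includes sampling [19] and thresholding [10], when discarded items receive a default value and Laplacian noise is added.

**Theorem 1 (Ratio of stretching).** *The best ratio of an item-wise mechanism is $\Theta(1)$ at degree one, $\Theta(n^{1/3})$ at degree two, and $\Theta(\sqrt n)$ at every degree $k\ge3$. Stretching attains these orders with suitable $w$ and $\sigma$, which we do not claim are efficiently computable.*

*Proof.* Appendix A.2.

The hard examples add a linear term to a term built from a Hadamard matrix. The linear term prevents the items from being shrunk. The Hadamard term has a small range, but its large modular sensitivities force a large amount of noise.

### 3.3 The Saddle Mechanism

The upper bound in Lemma 1 lets a player edit the profile to lower $f$, at a price proportional to the budgets of the edited items. Finding the best edit is a nonconvex problem. We replace it by a convex relaxation that edits two arguments of the polar form at once.

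#### 3.3.1 Relaxing a Pair of Profiles

Let $\mathcal P$ be the convex set of Gram matrices of vectors $u_0,u_1,\dots,u_n,u'_1,\dots,u'_n$, where $\|u_0\|=1$ and the other norms are at most $1$. Let $B(y,y')$ be affine in each argument. For $P\in\mathcal P$, define $B[P]$ by the substitutions
$$y_i\mapsto\langle u_0,u_i\rangle,\qquad y'_j\mapsto\langle u_0,u'_j\rangle,\qquad y_iy'_j\mapsto\langle u_i,u'_j\rangle .$$
This quantity is affine in $P$. The choice $u_i=u'_i=x_iu_0$ gives a matrix $P_x$ with $B[P_x]=B(x,x)$.

Put $\zeta_i=u_i-x_iu_0$ and $\zeta'_i=u'_i-x_iu_0$. The *price* of $P$ is
$$c_x(P)=\sum_i\varepsilon_i\Big(|\langle u_0,\zeta_i\rangle|+|\langle u_0,\zeta'_i\rangle|+\|\zeta_i\|^2+\|\zeta'_i\|^2\Big).$$
It is convex in $P$ and vanishes at $P_x$. Its $i$-th summand lies in $[0,12\varepsilon_i]$.

**Lemma 2 (The relaxation respects the budgets).** *Suppose that changing either argument of $B:D\times D\to\mathbb R$ on a light set changes $B$ by at most $\Delta$. Then for all $x\in D$ and $P\in\mathcal P$,*
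$$|B[P]-B(x,x)|\le\Delta\,(6+c_x(P)).$$

*Proof.* Appendix A.3.

#### 3.3.2 Constructing the Estimator

Let $f$ have degree at most four, with polar form $F$ of order four. Define $F[P,Q]$ by making the substitutions with $P$ in the first two arguments and with $Q$ in the last two. For $\sigma>0$, let
$$g_\sigma(x)=\min_{P\in\mathcal P}\ \max_{Q\in\mathcal P}\ \Big(F[P,Q]+\sigma c_x(P)-\sigma c_x(Q)\Big).\tag{3}$$
The objective is convex in $P$ and concave in $Q$. Either player can decline to edit, which leaves the opponent with a problem covered by Lemma 2. The analysis therefore never has to control both players editing at once.

**Lemma 3 (Sensitivity and distortion of the saddle value).** *Replacing $(x_i,\varepsilon_i)$ by $(x'_i,\varepsilon'_i)$ changes $g_\sigma$ by at most $24\sigma\max(\varepsilon_i,\varepsilon'_i)$. If $\sigma\ge23\omega$, then $|g_\sigma-f|\le138\,\omega$ on $D$.*

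*Proof.* Appendix A.4.

#### 3.3.3 Choosing the Noise Scale

If $\omega$ were known, adding Laplacian noise to $g_{23\omega}$ would give a constant ratio. An efficient mechanism has to work with cruder information. Let $\Lambda$ be the sum of the absolute values of the nonconstant coefficients of $f$, and assume $\Lambda>0$. Put
$$R=[f(0)-\Lambda,\ f(0)+\Lambda],\qquad h=\Lambda/(C_0n^4).$$
Then $f(D)\subseteq R$. For a large enough absolute integer $C_0$, we also have $h\le\omega\le2\Lambda$ (Appendix A.5).

**Degree at most two.** One player suffices. With $F$ the polar form of order two, let
$$s_x(t)=\min_{P\in\mathcal P}\big(c_x(P)+|F[P]-t|/h\big).$$
Output $t\in R$ with density proportional to $\exp(-s_x(t)/48)$.

**Degree at most four.** Let $\sigma_j=46\Lambda2^{-j}$ for $0\le j<J$, where $J=O(\log n)$ is least such that $\sigma_{J-1}\le h$.

1. Draw $Z\in\mathbb R^J$ with density proportional to $e^{-\|Z\|_\infty}$.
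2. Let $I_j$ be the interval with center $g_{\sigma_j}(x)+48\sigma_jZ_j$ and radius $150J\sigma_j$.
3. Output the midpoint of the last nonempty set in the chain $R,\ R\cap I_0,\ R\cap I_0\cap I_1,\dots$

#### 3.3.4 Accuracy and Protection of the Privacy Vector

The Stretching Mechanism protects each weight with $\varepsilon$-differential privacy [1, Theorem 2]. The new mechanisms retain this property, even when an item and its weight change together.

**Theorem 2 (Near-optimal HDP up to degree four).** *There are efficient mechanisms with ratio $O(1)$ at degree two and ratio $O(\log n)$ at degree four. If $(x,v)$ and $(x',v')$ differ only in item $i$, then both mechanisms satisfy, for every event $E$,*
$$\Pr[M(x,v)\in E]\le e^{\varepsilon\max(v_i,v'_i)}\Pr[M(x',v')\in E].$$

*Proof.* Appendix A.5.

## 4 Limits of Efficient Mechanisms

We now show that, under a standard assumption, neither the logarithm nor the restriction to degree four can be removed from Theorem 2. For a set or tuple $T$ of indices, write $z^T=\prod_{i\in T}z_i$.

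A random 3-XOR instance on $L$ variables has $\lceil L^{1+\gamma}\rceil$ equations $(T,b)$, where the $T$ are independent uniform 3-element sets and $b\in\{\pm1\}$. In a *null* instance the signs are independent and uniform. In a *planted* instance a uniform $z\in\{\pm1\}^L$ is drawn, and each $b$ is $z^T$ times an independent sign of mean $\rho$.

**Assumption 1 (Noisy 3-XOR).** For some rational $0<\gamma<1/2$ and $0<\rho<1$, no randomized polynomial-time algorithm distinguishes planted from null instances with advantage at least $1/10$ for all large $L$.

This is the decision form of sparse learning parity with noise. It is commonly conjectured for every such $\gamma$ and $\rho$; see [2, 3, 13] for this family of assumptions. Constants in this section and its proofs may depend on $\gamma$ and $\rho$.

### 4.1 Cubic Functions

**Theorem 3 (The logarithm is necessary).** *Under Assumption 1, there is $c>0$ such that no efficient mechanism has ratio $c\log n$ at degree three. Assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no efficient mechanism has constant ratio at degree three.*

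*Proof.* Appendix A.6.

The third problem of [1] is to report the distortion. For cubics this is much harder than keeping it small.

**Proposition 1 (Error bars are hard).** *Under Assumption 1, there is $c>0$ such that no efficient HDP mechanism outputs, for all cubics, budgets and profiles, an interval of expected length at most $cn^{\gamma/2}\,\mathrm{OPT}$ that contains $f(x)$ with probability at least $9/10$.*

*Proof.* Appendix A.6.

### 4.2 Quintic Functions

**Theorem 4 (Polynomial loss at degree five).** *Under Assumption 1, there is $c>0$ such that no efficient mechanism has ratio $cn^{\gamma/12}$ at degree five.*

*Proof.* Appendix A.7.

The constant answer $f(0)$ has error at most $n\omega$, and hence ratio at most $6n$. This completes the table in Section 1.

Theorem 4 does not follow from the hardness of maximizing polynomials, which is already present at degree three. We construct a quintic $f$ and two profiles that differ on a light set but have very different values of $f$. Seen from either profile, the input is computationally indistinguishable from one with a small modulus. An efficient mechanism with a small ratio would be accurate at both profiles, which privacy forbids.

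**Remark 1 (Knowing the sensitivity does not help).** In [1], $S(f)$ is public. The bounds of Theorems 3 and 4 under Assumption 1 persist if the mechanism is told $S(f)$ exactly (Appendix A.8). With that information and all budgets equal to $1$, the Laplacian mechanism has ratio at most $6$ at every degree. The difficulty is thus caused by the small budgets.

## 5 Related Work

Jorgensen, Yu and Cormode [19] introduced a sampling mechanism and an exponential mechanism for personalized budgets. Chaudhuri, Miagkov and Courtade [6] study mean estimation, and Cyffers and Ziani [10] compare thresholding with affine estimators for the same task. Chaudhuri and Courtade [5] protect data and privacy demands jointly.

The closest work is by Cummings and Durfee [9]. They approximate any real function by one with prescribed individual sensitivities, within twice the optimal distortion, in exponential time. They give efficient implementations for statistics such as the mean, median and variance, and prove that matching their guarantee is NP-hard for general functions. Theorem 2 gives polynomial time for all polynomials of degree at most four. Theorems 3 and 4 apply to every private mechanism, at fixed degree, and exclude growing approximation factors. To our knowledge these results are new even for equal budgets.

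Convex programs give Lipschitz extensions of subgraph counts, monotone queries and degree distributions [8, 20, 25]. Those constructions rely on nonnegativity or graph structure, whereas our benchmark requires exploiting cancellations among coefficients.

Our quadratic mechanism follows a known template: an exponential mechanism [23] with an inverse-sensitivity score [4, 19], relaxed to a semidefinite program [18]. Grothendieck's inequality was used for private marginals in [12], and the truncation in the proof of Lemma 2 is a classical interpolation argument. The choice of scale combines the $\ell_\infty$ noise of Steinke and Ullman [26] with Lepski's method [21]. The new ingredients are the budget-weighted bound of Lemma 2 and the game (3).

Lower bounds for private evaluation are known for black-box functions [22], and low-degree evidence of hardness is known for private Bayesian estimation [7]. Our functions are given explicitly. The use of group privacy over a logarithmic total budget in Theorem 3 is in the spirit of Georgiev and Hopkins [15]. Theorem 4 uses the familiar devices of adding equations that share a variable and of expanding a planted predicate into parities (compare [14]).

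## 6 Conclusion

Stretching is within a constant factor of optimal for linear functions and can be polynomially worse from degree two on. Efficient mechanisms remove this loss up to degree four, apart from a logarithm. Under the noisy 3-XOR assumption, they can neither remove the logarithm nor avoid a polynomial loss at degree five.

Several limitations remain. We treat one real output, pure privacy with $\varepsilon\le1$, and worst-case expected error. The mechanisms need a party that sees the whole input, and we have not optimized their constants or running times. The exponent in Theorem 4 is below $1/24$, and we leave its optimal value open.

## References

1. M. Alaggan, S. Gambs, A.-M. Kermarrec. Heterogeneous differential privacy. arXiv:1504.06998, 2015.
2. M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
3. B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC, 2010.
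4. H. Asi, J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
5. S. Chaudhuri, T. Courtade. Managing correlations in data and privacy demand. CCS, 2025.
6. S. Chaudhuri, K. Miagkov, T. Courtade. Mean estimation under heterogeneous privacy demands. IEEE Trans. Inf. Theory 71(2), 2025.
7. S. Chen, J. Ding, M. Majid, W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254, 2026.
8. S. Chen, S. Zhou. Recursive mechanism: towards node differential privacy and unrestricted joins. SIGMOD, 2013.
9. R. Cummings, D. Durfee. Individual sensitivity preprocessing for data privacy. SODA, 2020.
10. E. Cyffers, J. Ziani. Limits of personalizing differential privacy budgets. arXiv:2605.13503, 2026.
11. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
12. C. Dwork, A. Nikolov, K. Talwar. Efficient algorithms for privately releasing marginals via convex relaxations. arXiv:1308.1385, 2013.
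13. U. Feige. Relations between average case complexity and approximation complexity. STOC, 2002.
14. V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC, 2015.
15. K. Georgiev, S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. NeurIPS, 2022.
16. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
17. J. Håstad. Some optimal inapproximability results. J. ACM 48(4), 2001.
18. S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
19. Z. Jorgensen, T. Yu, G. Cormode. Conservative or liberal? Personalized differential privacy. ICDE, 2015.
20. S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC, 2013.
21. O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 1990.
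22. E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.
23. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
24. G. Pisier. Grothendieck's theorem, past and present. Bull. Amer. Math. Soc. 49, 2012.
25. S. Raskhodnikova, A. Smith. Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912, 2015.
26. T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality 7(2), 2016.

## Appendix A. Proofs

Throughout, "with high probability" means with probability $1-o(1)$.

### A.1 Proof of Lemma 1

Partition $H$ into as few light sets as possible. Two parts of budget at most $1/2$ could be merged, so there is at most one such part. Hence there are at most $1+2\varepsilon(H)$ parts. Writing $d(x,y)=\varepsilon(\{i:x_i\ne y_i\})$, we obtain
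$$|f(x)-f(y)|\le(1+2d(x,y))\,\omega.\tag{4}$$

Let $g(x)=\inf_y\big(f(y)+2\omega\,d(x,y)\big)$. Then $f-\omega\le g\le f$ by (4), and $S_i(g)\le2\omega\varepsilon_i$. Adding Laplacian noise of scale $2\omega$ gives error at most $3\omega$.

Conversely, let $d(x,y)\le1$ and let $M$ be private. Then
$$\mathbb E|M(x)-f(x)|+\mathbb E|M(y)-f(y)|\ge e^{-1}\,\mathbb E\big[|M(x)-f(x)|+|M(x)-f(y)|\big]\ge e^{-1}|f(x)-f(y)|.$$
Thus $\mathrm{OPT}\ge\omega/(2e)\ge\omega/6$. ∎

### A.2 Proof of Theorem 1

**Upper bounds.** Assume $\omega>0$, since otherwise $f$ is constant. For $K\ge1$, let $H=\{i:S_i(f)>K\omega\varepsilon_i\}$. Take $w_i=0$ on $H$, $w_i=1$ elsewhere, and $\sigma=K\omega$. This mechanism is private, and by (4) its error is at most $(K+1+2\varepsilon(H))\omega$. It remains to bound $\varepsilon(H)$.

*Any degree.* Since $S_i(f)\le\omega$, each item of $H$ has budget below $1/K$. So $\varepsilon(H)\le n/K$, and we take $K=\sqrt n$.

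*Degree one.* Every light $I$ satisfies $\sum_{i\in I}S_i(f)\le\omega$. Partitioning $H$ gives $K\varepsilon(H)\le1+2\varepsilon(H)$, and we take $K=3$.

*Degree two.* Write $f(x)=f(0)+b^\top x+x^\top Ax$ with $A$ symmetric, so that $S_i(f)\le2|b_i|+4\sum_j|A_{ij}|$. Let $I$ be light, and let $z$ have entries $\pm1$ on $I$ and $0$ elsewhere. For $u\in D$,
$$f\Big(\frac{u+z}2\Big)-f\Big(\frac{u-z}2\Big)=b^\top z+u^\top Az .$$
Therefore $|b^\top z|+\|Az\|_1\le\omega$. Average over the signs, using Khintchine's inequality $\mathbb E|\sum_i a_iz_i|\ge\|a\|_2/2$. This gives $\|b_I\|_2+\sum_j\|(A_{ij})_{i\in I}\|_2\le2\omega$.

The triangle inequality in $\ell_2$ now yields $\sum_{i\in I}S_i(f)^2\le64\omega^2$. By Cauchy–Schwarz and the partition of $H$,
$$K^2\varepsilon(H)^2/n\le K^2\sum_{i\in H}\varepsilon_i^2\le64(1+2\varepsilon(H)).$$
So $\varepsilon(H)\le\max(1,192n/K^2)$, and we take $K=n^{1/3}$.

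**Lower bounds.** Every ratio is at least $1$, so it suffices to treat $k\in\{2,3\}$. Let $N$ be the largest power of two with $kN\le n$, and let $W$ be an $N\times N$ Hadamard matrix. We use $k$ blocks of $N$ items and ignore the remaining items. Block $x$ has budgets $\delta$, while $y$ and (for $k=3$) $y'$ have budgets $1$. Set
$$k=2:\quad\delta=N^{-2/3},\qquad f_0=\frac{\sqrt\delta}{N}\,x^\top Wy,$$
$$k=3:\quad\delta=N^{-1/2},\qquad f_0=\frac1{N^2}\sum_ix_i(Wy)_i(Wy')_i .$$
Let $f$ be $f_0$ plus the linear form in which each item's coefficient equals its budget.

Since $\|Wy\|_2\le N$, we have $|f_0|\le N^{1/6}$ for $k=2$ and $|f_0|\le1$ for $k=3$. In both cases $\|f_0\|_\infty=o(N\delta)$.

A light set consists of at most $1/\delta$ items of $x$, or of one other item. Changing it moves the linear form by at most $2$. It also moves $f_0$ by at most $2$. For $k=3$ this is clear. For $k=2$, a change in $x$ has Euclidean norm at most $2/\sqrt\delta$, and a change in one $y_j$ contributes at most $2\sqrt\delta$. Hence $\omega\le4$ and $\mathrm{OPT}\le12$.

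Take a private item-wise mechanism with finite error $E$, and let $g$ be its expected output. For neighbors at item $l$, the likelihood ratio differs from $1$ by at most $e^{\varepsilon_l}-1\le2\varepsilon_l$. Integrating the output minus the true value at one of the two neighbors gives
$$S_l(g)\le2\varepsilon_lE.\tag{5}$$
Also $|g-f|\le E$, and multilinearity gives $g=f(\mathbb E\xi)+\mathbb EZ$.

Write $\mathbb E\xi_l=o_l\pm w_l$ when item $l$ equals $\pm1$, so that $|w_l|\le1$. Comparing $f-g$ at the all-ones profile and at its negative gives
$$\sum_l\varepsilon_l(1-w_l)\le E+2\|f_0\|_\infty .$$
Suppose $E\le N\delta/4$. For large $N$ the right side is at most $N\delta/2$. Then some item $i$ of $x$ has $w_i\ge1/2$, and in each other block the $w_l$ sum to at least $N/2$.

Set each other block to plus or minus the $i$-th row of $W$. One of the two signs makes the $i$-th coordinate of $W\,\mathbb E\xi$ for that block at least $N/2$ in absolute value. Flipping $x_i$ then changes $g$ by at least $\sqrt\delta/2-\delta$ if $k=2$, and by at least $1/4-\delta$ if $k=3$. By (5), $E=\Omega(\delta^{-1/2})$ or $E=\Omega(\delta^{-1})$, respectively.

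In every case $E=\Omega(N\delta)$. This is $\Omega(n^{1/3})$ for $k=2$ and $\Omega(\sqrt n)$ for $k=3$. ∎

### A.3 Proof of Lemma 2

Write $B(y,y')=B(0,0)+b^\top y+b'^\top y'+y^\top Ay'$. Fix $y'\in D$. Setting $y$ on a light set $I$ to plus and to minus the signs of $b+Ay'$ shows that $\sum_{i\in I}|(b+Ay')_i|\le\Delta/2$. By Lemma 1, every set $H$ satisfies
$$\sum_{i\in H}|(b+Ay')_i|\le\tfrac\Delta2(1+2\varepsilon(H)).\tag{6}$$
Applying this to $y'$ and $-y'$, and scaling, gives for every $t\in\mathbb R^n$
$$\sum_{i\in H}|(At)_i|\le\tfrac\Delta2(1+2\varepsilon(H))\,\|t\|_\infty .\tag{7}$$
The same bounds hold for $b'$ and $A^\top$. Now expand:
$$B[P]-B(x,x)=\sum_i(b+Ax)_i\langle u_0,\zeta_i\rangle+\sum_j(b'+A^\top x)_j\langle u_0,\zeta'_j\rangle+\sum_{i,j}A_{ij}\langle\zeta_i,\zeta'_j\rangle .$$
All the vectors $\zeta_i,\zeta'_j$ have norm at most $2$.

*The linear terms.* Apply (6) to $H=\{i:|\langle u_0,\zeta_i\rangle|>\alpha\}$ and integrate over $\alpha\in[0,2]$. The first sum is at most $\Delta\big(1+\sum_i\varepsilon_i|\langle u_0,\zeta_i\rangle|\big)$ in absolute value. The second is bounded in the same way.

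*The bilinear term.* For $s,t\in[-2,2]^n$, let $s_\alpha,t_\alpha$ be their coordinatewise truncations to $[-\alpha,\alpha]$. For almost every $\alpha$, the derivative $\dot s_\alpha$ is a sign vector supported on $\{i:|s_i|>\alpha\}$. The product rule gives
$$s^\top At=\int_0^2\big(\dot s_\alpha^\top At_\alpha+s_\alpha^\top A\dot t_\alpha\big)\,d\alpha .$$
By (7), the first part is at most
$$\int_0^2\tfrac\Delta2\big(1+2\varepsilon(\{i:|s_i|>\alpha\})\big)\,\alpha\,d\alpha=\Delta+\tfrac\Delta2\sum_i\varepsilon_is_i^2,$$
and the second is symmetric. By (2), the bilinear term is therefore at most $4\Delta+\Delta\sum_i\varepsilon_i(\|\zeta_i\|^2+\|\zeta'_i\|^2)$ in absolute value.

The three bounds add up to $\Delta(6+c_x(P))$. ∎

### A.4 Proof of Lemma 3

The replacement changes each of $c_x(P)$ and $c_x(Q)$ by at most $12\max(\varepsilon_i,\varepsilon'_i)$, uniformly in $P$ and $Q$. Nothing else in (3) changes, which proves the first claim.

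Now change one argument of $F$ on a light set. In (1), each evaluation of $f$ that involves this argument changes by at most $\omega$. So $F$ changes by at most
$$\frac{1+3\cdot2^4+3\cdot3^4+4^4}{24}\,\omega\le23\,\omega .$$
Lemma 2 thus applies with $\Delta=23\omega$ to both $F(x,x,\cdot,\cdot)$ and $F(\cdot,\cdot,x,x)$. Let $\sigma\ge\Delta$. Choosing $P=P_x$ gives
$$g_\sigma(x)\le\max_Q\big(F[P_x,Q]-\sigma c_x(Q)\big)\le f(x)+6\Delta .$$
Answering every $P$ with $Q=P_x$ gives
$$g_\sigma(x)\ge\min_P\big(F[P,P_x]+\sigma c_x(P)\big)\ge f(x)-6\Delta .$$
This proves the second claim. ∎

### A.5 Proof of Theorem 2

**Public scales.** Clearly $\omega\le2\Lambda$. Set all but at most four variables to zero. The resulting polynomial differs from $f(0)$ by at most $4\omega$ on its cube. All norms on polynomials of degree at most four in four variables are equivalent, so its nonconstant coefficients are $O(\omega)$.

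Every monomial of $f$ survives some such restriction. Hence $\Lambda\le C_0n^4\omega$, that is, $h\le\omega$. Note that $R$, $h$, $J$ and the $\sigma_j$ depend only on $f$.

**Privacy.** Let $\varepsilon^*=\max(\varepsilon_i,\varepsilon'_i)$. At degree two, $s_x(t)$ changes by at most $12\varepsilon^*$. The unnormalized density and its integral each change by a factor of at most $e^{\varepsilon^*/4}$.

At degree four, the vector $\big(g_{\sigma_j}/(48\sigma_j)\big)_j$ moves by at most $\varepsilon^*/2$ in $\ell_\infty$, by Lemma 3. The output is a function of this vector plus $Z$. In both cases the privacy loss is at most $\varepsilon^*/2$.

**Error at degree two.** By (1), Lemma 2 applies to $F$ with $\Delta=5\omega/2$. Using the minimizing $P$ and $h\le\omega$, we get
$$|t-f(x)|\le\tfrac52\,\omega\,(6+s_x(t)).$$
The function $U=s_x/48$ is convex and Lipschitz, and it vanishes at $t_0=f(x)\in R$. Hence $U(t)\le(t-t_0)U'(t)$ almost everywhere, and
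$$\int_RUe^{-U}\le\int_R(t-t_0)U'e^{-U}\le\int_Re^{-U}.$$
The last step is integration by parts, in which both boundary terms are nonpositive. So $\mathbb E\,s_x(t)\le48$, and the error is at most $135\omega$.

**Error at degree four.** We have $\sigma_0\ge23\omega$ and $\sigma_{J-1}\le\omega$. So some $j^*$ satisfies $23\omega\le\sigma_{j^*}<46\omega$. The variable $\|Z\|_\infty$ has the Gamma distribution with shape $J$ and scale $1$, whence
$$\Pr[\|Z\|_\infty>3J]\le e^{-3J/2}\,\mathbb Ee^{\|Z\|_\infty/2}=2^Je^{-3J/2}\le2^{-J}.$$

If $\|Z\|_\infty\le3J$ and $j\le j^*$, Lemma 3 places the center of $I_j$ within $6\sigma_j+144J\sigma_j$ of $f(x)$. Thus $f(x)\in R\cap I_0\cap\dots\cap I_{j^*}$. The output then lies in $I_{j^*}$, and so within $300J\sigma_{j^*}=O(\omega\log n)$ of $f(x)$. The other event contributes at most $2\Lambda2^{-J}\le\omega$ to the expected error.

Lemma 1 converts both error bounds into the stated ratios.

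**Finite precision.** First replace every budget below $1/n$ by zero, and set the corresponding items to zero. These items form a light set, so the modulus at most doubles and the true value moves by at most $\omega$. If item $i$ has zero budget in both of the inputs being compared, those inputs are now identical. Otherwise $\varepsilon^*\ge1/n$.

Round the output to the grid of spacing $h$ in $R$, which has $G=O(n^4)$ points. With probability $1/G$, replace it by a uniform grid point. This adds at most $2h$ to the error and gives every point probability at least $G^{-2}$.

It now suffices to sample this law within total variation $G^{-2}/(8n)$. Each probability then changes by a factor within $e^{\pm1/(4n)}$, and the privacy loss is at most $\varepsilon^*/2+1/(2n)\le\varepsilon^*$.

The set $\mathcal P$ is bounded, has an efficient membership test, and contains an explicit ball in its affine hull. Over such a set, the ellipsoid method approximately minimizes any Lipschitz convex function given by approximate evaluations, in polynomial time [16]. One application computes $s_x(t)$, and two nested applications compute (3).

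Both densities have Lipschitz logarithms. At degree four, the rounded output is determined by polynomially many affine comparisons among the interval centers. Inverse-polynomial precision, in units of $h$, therefore gives the required total variation. ∎

### A.6 Proofs of Theorem 3 and Proposition 1

Given $m$ equations $(T_j,b_j)$ on $n$ variables, let $f(x)=\frac1m\sum_jb_jx^{T_j}$. Let $d_i$ be the number of equations containing variable $i$.

Suppose an efficient mechanism $M$ has ratio at most $K\ge1$. Fix $\alpha>0$, and put $r=24K/\alpha$ and $\varepsilon_i=rd_i/(3m)$. Assume for now that these budgets are at most $1$. They sum to $r$. Since $S_i(f)\le2d_i/m=6\varepsilon_i/r$, Laplacian noise shows that $\mathrm{OPT}\le6/r$. So $M$ has error at most $\alpha/4$.

Let $p=\Pr[M(\mathbf 1)\ge\alpha/2]$.

- If $f(z)\ge\alpha$ at some vertex $z$, then $\Pr[M(z)\ge\alpha/2]\ge1/2$ by Markov's inequality. Privacy gives $p\ge e^{-r}/2$.
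- If $\|f\|_\infty\le\eta$, then $\mathrm{OPT}\le\eta$ and $\mathbb E|M(\mathbf 1)|\le2K\eta$. Thus $p\le4K\eta/\alpha$.

When $\eta\le\alpha e^{-r}/(16K)$, the two cases can be distinguished with probability $0.99$ from $O(e^r)$ runs of $M$.

*Random instances.* Take $\alpha=\rho/2$ and $K=\lfloor\rho\gamma\ln n/200\rfloor$, so that $e^r\le n^{\gamma/4}$. With high probability all $d_i\le6m/n$, and the budgets are admissible. A planted instance has $f(z)\ge\alpha$ with high probability. A null instance has $\|f\|_\infty=O(\sqrt{n/m})=O(n^{-\gamma/2})$ with high probability, by Hoeffding's inequality and a union bound over the vertices. The test therefore contradicts Assumption 1.

*Constant ratio.* Håstad [17] proved that for every constant $\eta>0$ it is NP-hard to distinguish 3-XOR systems in which a $1-\eta/2$ fraction of the equations can be satisfied from those in which at most a $1/2+\eta/2$ fraction can. Since $f$ is odd, these cases give $\max f\ge1-\eta$ and $\|f\|_\infty\le\eta$. Take $\alpha=1/2$ and $\eta$ sufficiently small. Passing to $\lceil r\rceil$ disjoint copies of the system makes the budgets admissible. A constant $K$ thus implies $\mathrm{NP}\subseteq\mathrm{BPP}$. This proves Theorem 3.

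*Error bars.* Use the same $f$ for a random instance, with all budgets $1/n$, and run the interval mechanism on $\mathbf 1$. In the planted case, privacy implies that the interval misses each of $f(z)$ and $f(-z)=-f(z)$ with probability at most $e/10$. So its length is at least $\rho$ with probability at least $0.45-o(1)$.

In the null case, with high probability $\mathrm{OPT}=O(n^{-\gamma/2})$ and the expected length is $O(c)$. For small $c$, the length reaches $\rho$ with probability at most $0.1+o(1)$. This contradicts Assumption 1. ∎

### A.7 Proof of Theorem 4

Given a 3-XOR instance on $L$ variables, put
$$N=\lfloor L/7\rfloor,\quad m=\lfloor c_1N^{1+\gamma}\rfloor,\quad q=\lceil N^{\gamma/12}\rceil,\quad\kappa=\frac{2\pi}q,\quad\theta=\frac{\rho^3\kappa^5}{192},$$
where $c_1>0$ is a small constant. Take $N$ large enough that $\kappa\le1$. Note that
$$\sqrt{N/m}=O(\theta\kappa),\qquad N^{-1/2}=o(\theta\kappa).\tag{8}$$

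Choose disjoint blocks $V_1,\dots,V_5,U,U'$ of $N$ variables each, and let $V=V_1\cup\dots\cup V_5$. A profile has $n=10N$ items, which we read as the real and imaginary parts of a vector $y\in\mathbb C^V$. Every item has budget $1/\lceil10\kappa N\rceil$.

**Step 1: two functions with no Fourier coefficients of order one or two.** Let $p_j$ be the $j$-th elementary symmetric polynomial in five variables, and let
$$\mu=1-p_3+3p_4-6p_5 .$$
On $\{0,1\}^5$ this is one minus the majority function. Being multilinear, it vanishes identically once any three variables are set to $1$.

Let $\lambda=1/(\mathrm i\tan\kappa)$. For $s\in\{\pm1\}^5$ define
$$\phi(s)=\mu(\lambda s),\qquad\psi(s)=\phi(s)\,e^{\mathrm i\kappa(s_1+\dots+s_5)} .$$
Write Fourier expansions as $\chi(s)=\sum_{A\subseteq[5]}\hat\chi(A)s^A$. Then $\hat\phi(\emptyset)=1$, and $\hat\phi(A)=0$ for $|A|\in\{1,2\}$.

For a uniform sign $s_a$ and any $\alpha,\alpha'\in\mathbb C$,
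$$\mathbb E\big[(\alpha+\alpha'\lambda s_a)e^{\mathrm i\kappa s_a}\big]=(\alpha+\alpha')\cos\kappa .$$
So in computing $\hat\psi(A)$, averaging over a coordinate outside $A$ sets that variable of $\mu$ to $1$, up to a factor $\cos\kappa$. It follows that $\hat\psi(A)=0$ whenever $|A|\le2$, including $A=\emptyset$.

Since $|\lambda|\le1/\kappa$, we have $\sum_A|\hat\phi(A)|\le32\kappa^{-5}$. Each factor $e^{\mathrm i\kappa s_a}$ multiplies this norm by at most $\sqrt2$. Hence
$$\theta\sum_A|\hat\chi(A)|\le\rho^3\qquad\text{for }\chi\in\{\phi,\psi\}.\tag{9}$$

**Step 2: random quintics.** For $w\in\mathbb C$ with $|w|\le1$, let $\pi_w$ be the law on the $q$-th roots of unity given by $\pi_w(\beta)=(1+\operatorname{Re}(\bar\beta w))/q$. It is affine in $w$ and has mean $w/2$. Multiplying a sample by a $q$-th root of unity $\tau$ gives a sample of $\pi_{\tau w}$.

Let $\chi$ be $\phi$, $\psi$, or one of the constants $0$ and $1$. Define a law $\mathcal D_\chi$ on pairs $(f,x)$ as follows.

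1. Draw a uniform $z\in\{\pm1\}^V$.
2. Independently for $j\le m$, draw a uniform $T_j\in V_1\times\dots\times V_5$ and then $\beta_j\sim\pi_{\theta\chi(z_{T_j})}$, where $z_{T_j}$ is the restriction of $z$ to $T_j$.
3. Independently draw $x\in\mathbb C^V$ with independent uniform $q$-th roots of unity as entries.
4. Set
$$f(y)=\frac1m\sum_j\operatorname{Re}\big(\beta_j\,\overline{x^{T_j}}\,y^{T_j}\big).$$

This is a real multilinear polynomial of degree at most five in the $10N$ items.

**Step 3: sampling from the 3-XOR instance.** For $\chi\in\{\phi,\psi\}$ we give an efficient map that sends planted instances to $\mathcal D_\chi$ and null instances to $\mathcal D_{\hat\chi(\emptyset)}$, up to total variation $o(1)$.

Sort the equations into queues according to where their three variables lie, discarding those that fit no queue. The queue types are:

- $(V_a,V_b,V_c)$, for $a<b<c$;
- $(V_a,V_b,\{u\})$, for $a<b$ and each $u\in U\cup U'$;
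- $(V_5,U,U')$.

A *request* for $A\subseteq[5]$ with $|A|\ge3$ is served with unused equations, multiplying their signs.

- If $|A|=3$, take one equation of the matching type.
- If $A=\{a,b,c,d\}$, choose a uniform $u\in U$ and take equations of types $(V_a,V_b,\{u\})$ and $(V_c,V_d,\{u\})$.
- If $A=[5]$, take an equation of type $(V_5,U,U')$, say containing $u\in U$ and $u'\in U'$. Then take equations of types $(V_1,V_2,\{u\})$ and $(V_3,V_4,\{u'\})$.

The variables in $U\cup U'$ cancel. Given $z$ and the queue lengths, the entries are independent and their indices are uniform within their types. If the queues were extended indefinitely, each request would therefore return a fresh uniform tuple $T'\in\prod_{a\in A}V_a$ and a sign $b$. In the planted case $b$ has conditional mean $\rho^{|A|-2}z^{T'}$, and in the null case it is uniform.

We make at most $m$ requests. Each uses any given queue of the second kind with probability at most $1/N$. By Chernoff bounds, with high probability these $O(N)$ queues all hold $\Omega(N^\gamma)$ equations and are each used at most $2m/N$ times. Likewise, the other queues hold $\Omega(N^{1+\gamma})$ equations. For small $c_1$, no queue runs out, with high probability.

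Generate each pair $(T_j,\beta_j)$ by choosing one of the following options.

- For each $A$ with $|A|\ge3$, with probability $\theta|\hat\chi(A)|/\rho^{|A|-2}$, request $(T',b)$. Complete $T'$ uniformly to $T_j$, and draw $\beta_j\sim\pi_w$ with $w=b\,\hat\chi(A)/|\hat\chi(A)|$.
- With probability $\theta\hat\chi(\emptyset)$, take a uniform $T_j$ and $\beta_j\sim\pi_1$.
- Otherwise take a uniform $T_j$ and $\beta_j\sim\pi_0$.

These probabilities are valid by (9). The tuple is uniform under every option, and $\pi_w$ is affine in $w$. So the conditional law of $\beta_j$ is $\pi_{\theta\chi(z_{T_j})}$ in the planted case and $\pi_{\theta\hat\chi(\emptyset)}$ in the null case. Drawing $x$ completes the sample.

**Step 4: the test.** Suppose $M$ is efficient and has ratio $K\le cn^{\gamma/12}$. Choose $\chi\in\{\phi,\psi\}$ uniformly and generate $(f,x)$ by Step 3. Round the $10N$ real coordinates of $x$ independently to signs with the same means, obtaining a profile $X$. Run $M$ on $f$ and $X$, and accept if
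$$|M(X)-f(X)|\le\theta/5 .$$

To make the input rational, give $M$ the polynomial in which each root of unity $\beta_j\overline{x^{T_j}}$ is replaced by a fixed approximation within $1/N$. This changes $f$ uniformly by $O(1/N)$, which is negligible by (8). All sampling probabilities can be approximated with negligible error.

**Step 5: null instances are accepted.** Here $(f,x)\sim\mathcal D_\nu$ with $\nu\in\{0,1\}$. Given $x$, the summands of $f(y)$ are independent and bounded by $2^{5/2}$. Their mean is
$$\bar f(y)=\frac{\nu\theta}2\operatorname{Re}\prod_{a=1}^5\Big(\frac1N\sum_{l\in V_a}\bar x_ly_l\Big).$$
Every modular sensitivity of $\bar f$ is at most $4\theta/N$. Light sets have at most $\lceil10\kappa N\rceil$ items, so $\omega(\bar f)=O(\theta\kappa)$.

Hoeffding's inequality and a union bound over the $2^{10N}$ vertices give $\|f-\bar f\|_\infty=O(\sqrt{N/m})$ with high probability. By (8) and Lemma 1, $\mathrm{OPT}=O(\theta\kappa)$. Markov's inequality bounds the rejection probability by $O(K\kappa)+o(1)$. For small $c$, the test accepts with probability at least $0.9$.

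**Step 6: planted instances are often rejected.** Take a sample of $\mathcal D_\phi$ and define
$$x'_l=x_le^{\mathrm i\kappa z_l},\qquad\beta'_j=\beta_j\prod_{l\in T_j}e^{\mathrm i\kappa z_l}.$$
Given $z$ and the tuples, the $\beta'_j$ are independent with laws $\pi_{\theta\psi(z_{T_j})}$. The vector $x'$ is uniform and independent of $z$, the tuples and the $\beta'_j$. Moreover,
$$\beta'_j\,\overline{x'^{\,T_j}}=\beta_j\,\overline{x^{T_j}} .$$
Thus $(f,x')\sim\mathcal D_\psi$ for the *same* polynomial $f$, and hence for the same rational approximation.

With high probability, the average of $z$ over each $V_a$ is at most $N^{-1/3}$ in absolute value. Then, by Step 1 and (9), the conditional means of
$$f(x)=\frac1m\sum_j\operatorname{Re}\beta_j\qquad\text{and}\qquad f(x')=\frac1m\sum_j\operatorname{Re}\beta'_j$$
given $z$ are $\theta/2+O(1/N)$ and $O(1/N)$. Their conditional variances are at most $1/m$. So $f(x)-f(x')=\theta/2+o(\theta)$ with high probability.

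Also with high probability, every index lies in at most $2m/N$ tuples, and then $S(f)\le16/N$. Rounding preserves the mean of $f$, by multilinearity, and has variance $O(1/N)$, by the Efron–Stein inequality. By (8), the roundings $X$ of $x$ and $X'$ of $x'$ satisfy
$$f(X)-f(X')=\theta/2+o(\theta)$$
with high probability.

Corresponding real coordinates of $x$ and $x'$ differ by at most $\kappa$. Couple their roundings, independently across items, so that each pair disagrees with probability at most $\kappa/2$. With high probability, $X$ and $X'$ then differ in at most $10\kappa N$ items, which form a light set.

Fix $f$, $X$ and $X'$ with these properties, and let $p$ and $p'$ be the acceptance probabilities at $X$ and $X'$. The two acceptance intervals are disjoint. Privacy gives $p\le e(1-p')$ and $p'\le e(1-p)$, so
$$\frac{p+p'}2\le\frac e{1+e}<0.74 .$$
The test accepts planted instances with probability at most $0.74+o(1)$. Together with Step 5, this contradicts Assumption 1. ∎

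### A.8 Proof of Remark 1

In the random constructions for Theorems 3 and 4, every modular sensitivity is $O(1/n)$ with high probability. Append an item $x_0$ with budget $1$, add the term $x_0/\lceil\sqrt n\rceil$ to $f$, and run the mechanism only on profiles with $x_0=1$.

With high probability the new global sensitivity is exactly $2/\lceil\sqrt n\rceil$, and the reduction supplies this value. The modulus and the values of $f$ change by $O(n^{-1/2})$. This is negligible compared with $n^{-\gamma/2}$ and $1/r$ in Appendix A.6, and compared with $\theta\kappa$ in Appendix A.7. Both tests therefore keep their advantage. ∎
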